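\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\swapop}{\mathrm{SWAP}}

\begin{document}
\title{Inner product is the only obstruction to sample-efficient\\
distributed estimation of bounded observables}
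\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold copies of unknown states $\rho$ and $\sigma$ on $\C^d$. Using only classical communication, they want to estimate $\Tr(W\rho\otimes\sigma)$ for a known observable $W$ with $\|W\|\le1$. Anshu, Landau and Liu showed that for $W=\swapop$, the inner product, this takes $\Theta(\sqrt d)$ copies at small constant error. They asked which property of a general $W$ governs the cost. We answer this question up to polynomial factors. Let $r_\delta(W)$ be the largest number of singular values above $\delta$ of an operator $(I\otimes\bra\psi)W(\ket\phi\otimes I)$, over unit vectors $\phi,\psi$. If $r_\delta(W)$ is large, then $W$ contains an inner product problem of about that dimension, and error $c\delta$ requires $\Omega(\sqrt{r_\delta(W)})$ copies, for a small constant $c$. Our main result is a converse. For $\delta=\Theta(\varepsilon^5/\log^3d)$, error $\varepsilon$ is achievable with $(1+r_\delta(W))\poly(\log d,1/\varepsilon)$ copies, by local multi-copy measurements and simultaneous messages without shared randomness. It follows that a family of bounded $n$-qubit observables can be estimated with $\poly(n,1/\varepsilon)$ copies and classical communication if and only if its partial transposes can be estimated with $\poly(n,1/\varepsilon)$ copies and unrestricted measurements. The proof shows that a large family of Gibbs states of $W$ could be cloned with a gain of entropy and almost no loss of energy, which small $r_\delta(W)$ forbids.
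\end{abstract}

\section{Introduction}
Fix a Hermitian operator $W$ on $\C^d\otimes\C^d$ with $\|W\|\le1$. Alice holds $k$ copies of a state $\rho$ and Bob holds $k$ copies of a state $\sigma$. Both states are unknown and arbitrary. They want to estimate
\[
f(\rho,\sigma)=\Tr(W\rho\otimes\sigma)
\]
to within $\varepsilon$, by local operations and classical communication (LOCC). With a quantum channel, $O(1/\varepsilon^2)$ copies would be enough for every $W$. Without one, the cost depends strongly on $W$. It remains $O(1/\varepsilon^2)$ for a product observable. For $W=\swapop$, where $f=\Tr(\rho\sigma)$ is the quantity used in cross-platform verification~\cite{Elben}, Anshu, Landau and Liu~\cite{ALL} proved that it is $\Theta(\max\{1/\varepsilon^2,\sqrt d/\varepsilon\})$.

They left three questions about general $W$. Which property of $W$ determines the number of copies? Is the inner product special in gaining nothing from interaction? Can many observables be estimated together, as in shadow tomography? We answer all three up to polynomial factors, using one parameter.

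\begin{definition}[Exchange rank]
For unit vectors $\phi$ in Alice's space and $\psi$ in Bob's space, the \emph{exchange operator} of $W$ is
\[
X_{\phi,\psi}=(I\otimes\bra\psi)\,W\,(\ket\phi\otimes I),
\qquad\text{that is,}\qquad
\bra uX_{\phi,\psi}\ket v=\bra{u,\psi}W\ket{\phi,v}.
\]
The \emph{exchange rank} $r_\delta(W)$ is the maximum over $\phi,\psi$ of the number of singular values of $X_{\phi,\psi}$ that exceed $\delta$.
\end{definition}

The exchange operator maps Bob's space to Alice's. It gives the amplitude for $W$ to carry a vector across the cut. For a product observable it has rank at most one, and for $\swapop$ it equals $\braket\psi\phi I$.

\begin{theorem*}[Main result]
There is an absolute constant $c>0$ such that the following hold for all $d\ge2$, all Hermitian $W$ with $\|W\|\le1$ and all $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Let $\delta=c\,\varepsilon^5/\log^3(2d)$. Then $(1+r_\delta(W))\poly(\log d,1/\varepsilon)$ copies suffice to estimate $f$ to within $\varepsilon$, with local multi-copy measurements, simultaneous messages and no shared randomness.
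\item For every $\delta\ge\varepsilon/c$ with $r_\delta(W)\ge1/c$, every LOCC protocol that estimates $f$ to within $\varepsilon$ needs $\Omega(\delta\sqrt{r_\delta(W)}/\varepsilon)$ copies.
\end{enumerate}
\end{theorem*}

The two bounds differ quadratically in the exchange rank, and they use polynomially related thresholds $\delta$. The upper bound concerns copies only, and we make no claim about running time. The theorem can be read in several ways.

\begin{itemize}
\item It shows that inner product estimation is the universal hard problem of this model. The lower bound is a short local reduction from inner product estimation in dimension $r_\delta(W)-2$. The upper bound says that a bounded observable into which no large inner product problem embeds in this way is easy.

\item It gives a partial transpose criterion that is both necessary and sufficient (Corollary~\ref{cor:dichotomy}). An LOCC protocol for $W$ yields a protocol for the partial transpose $W^\Gamma$. Conversely, suppose that $W^\Gamma$ can be estimated with polynomially many copies \emph{using a quantum channel}. Then $W$ can be estimated with polynomially many copies without one.

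\item It shows that interaction and shared randomness do not enlarge the class of bounded observables that can be estimated with $\poly(\log d,1/\varepsilon)$ copies. Any $M$ such observables can also be estimated together, at a cost logarithmic in $M$ (Corollary~\ref{cor:shadow}).
\end{itemize}

The closest earlier work is by Arunachalam and Schatzki~\cite{AS}. They treat the functions $|\bra\phi M\ket\psi|^2$ of two pure states, for Hermitian $M$, and characterize the cost by the Frobenius norm of $M$ after removing its small eigenvalues. Their bounds are sharper than ours for that family. There every exchange operator is a multiple of $M$, so one fixed subspace contains all relevant directions. For general $W$ these directions move with the unknown states.

A second line of work concerns observables that can already be measured with limited means. It includes the covering nets of Brand\~ao and Harrow for one-way LOCC~\cite{BHnets}, and the recent de Finetti theorems for interactive LOCC~\cite{JWX,Unent}, which Jeronimo, Wu and Xu~\cite{JWX} also prove for PPT measurements. All such observables have $\|W^\Gamma\|\le1$. Since $\|X_{\phi,\psi}\|_2=\|W^\Gamma\ket{\phi,\bar\psi}\|$, they have $r_\delta(W)\le1/\delta^2$. Small exchange rank is a much weaker hypothesis. The singular values below $\delta$ can contribute $\delta\sqrt d$ to $\|X_{\phi,\psi}\|_2$, and they cannot simply be subtracted from $W$, because truncating singular values is not a linear operation.

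\section{Overview}
A protocol \emph{estimates $f$ to within $\varepsilon$} if it does so with probability at least $2/3$ for every pair of mixed states. In a \emph{simultaneous} protocol, each party measures its own copies and sends the outcome to a referee. Logarithms are natural, $S$ is the von Neumann entropy, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|$ are the trace, Frobenius and operator norms. We use the same letter for a unit vector and its density matrix. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Finding an inner product inside an observable}
Perturb $\phi$ by a vector $u$ and $\psi$ by a vector $v$. In the expansion of $f$, the term $\bra uX_{\phi,\psi}\ket v$ is the only one with its dependence on the phases of $u$ and $v$. Nine evaluations of $f$ isolate it. This gives the following, proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. If $\varepsilon\le c\delta$ and $r_\delta(W)\ge1/c$, then estimating $f$ to within $\varepsilon$ by LOCC requires $\Omega(\delta\sqrt{r_\delta(W)}/\varepsilon)$ copies. Under the same conditions, estimating $\Tr(W^\Gamma\rho\otimes\sigma)$ to within $\varepsilon$ requires $\Omega(\sqrt{r_\delta(W)})$ copies, even with unrestricted joint measurements.
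\end{theorem}

\subsection{Small exchange rank implies few Gibbs states}
Call the two systems $A$ and $B$. Bob's state enters $f$ only through the operator $O_\sigma=\Tr_B[W(I\otimes\sigma)]$ on $A$. For $\beta\ge1$ define
\[
G(\sigma)=\log\Tr e^{\beta O_\sigma},\qquad \rho(\sigma)=e^{\beta O_\sigma-G(\sigma)}.
\]
We call $\rho(\sigma)$ a \emph{Gibbs state of $W$}. The Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
S(\tau)+\beta f(\tau,\sigma)\le G(\sigma)\quad\text{for all states $\tau$, with equality at }\tau=\rho(\sigma).
\end{equation}
Thus $\rho(\sigma)$ nearly maximizes $f(\cdot,\sigma)$ when $\beta\gg\log d$. We will show that there are few essentially different Gibbs states. This reduces Bob's task to shadow tomography of a short list of observables.

We use the exchange rank in the following form (see Lemma~\ref{lem:split}).

\begin{definition}
$W$ is \emph{$(\kappa,\delta)$-split} if, for all ancillas $A',B'$, every exchange operator of $W\otimes I_{A'B'}$ across the cut $AA':BB'$ is a sum $X'+X''$ with $\|X'\|_2\le\kappa$ and $\|X''\|\le\delta$.
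\end{definition}

\begin{theorem}\label{thm:cover}
There are absolute constants $c_0,C>0$ with the following property. Let $\beta,L\ge1$, $\alpha\in(0,1/2]$ and $\dim A,\dim B\le e^L$. Let $W$ be Hermitian with $\|W\|\le1$, and $(\kappa,\delta)$-split with $\delta\le c_0\alpha^4/(\beta L^2)$. Then any set of Gibbs states of $W$ whose pairwise distances in trace norm are at least $\alpha$ has size at most
\[
\exp\big((1+\kappa^2)(\beta L/\alpha)^C\big).
\]
\end{theorem}

\subsection{The cloning argument}
The hypothesis of Theorem~\ref{thm:cover} is local: it restricts a second derivative of $f$ at each point. The conclusion is global. We must rule out a huge family of Gibbs states $\rho_x=\rho(\sigma_x)$ that are far apart, with no continuous path through the family along which to differentiate.

Cloning supplies the missing perturbations. Consider a channel that takes the average of $\rho_x^{\otimes t}\otimes\sigma_x^{\otimes s}$ to the average of $\rho_x^{\otimes t'}\otimes\sigma_x^{\otimes s}$, where $t'$ is slightly larger than $t$. For a suitable $t$ we can choose it so that its output on input $x$ has three properties.
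\begin{enumerate}
\item Only a small fraction of the copies differ from $\rho_x$ or $\sigma_x$.
\item Any observable that is concentrated on the average state keeps its value. This applies to the ``energy'' $f$, and to an estimator for $G$ that we construct.
\item If the family is huge, then Alice's part has more entropy than $\rho_x^{\otimes t'}$. The reason is that $t'$ true copies would carry more information about $x$ than the channel received.
\end{enumerate}
More entropy at the same values of $f$ and $G$ appears to violate~\eqref{eq:gibbs}. The only escape is through correlations between Alice's and Bob's copies. By the first property, the relevant correlations are those in which one excitation moves across the cut, and their energy is given by the exchange operator. When $W$ is split, this energy is too small.

Section~\ref{sec:local} proves the corresponding version of~\eqref{eq:gibbs} for correlated states. Section~\ref{sec:cover} constructs the channel and proves Theorem~\ref{thm:cover}. Section~\ref{sec:protocol} gives the protocol.

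\section{Discussion}
The main result determines which bounded observables can be estimated with polynomially many copies.

\begin{corollary}\label{cor:dichotomy}
For each $n$, let $W_n$ be a Hermitian operator with $\|W_n\|\le1$ on $n$ qubits per party. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Tr(W_n\rho\otimes\sigma)$ can be estimated to within every $\varepsilon$ from $\poly(n,1/\varepsilon)$ copies by LOCC.
\item[(b)] The same is possible by a simultaneous protocol without shared randomness.
\item[(c)] $r_\delta(W_n)\le\poly(n,1/\delta)$ for all $\delta\in(0,1)$.
\item[(d)] $\Tr(W_n^\Gamma\rho\otimes\sigma)$ can be estimated to within every $\varepsilon$ from $\poly(n,1/\varepsilon)$ copies by an unrestricted joint measurement.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bound of the main result gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial. Transposing Bob's part of each effect of an LOCC measurement gives a POVM. Its statistics on $(\rho,\sigma)$ are those of the original on $(\rho,\sigma^T)$, so (a)$\Rightarrow$(d). Theorem~\ref{thm:lower} with $\varepsilon=c\delta$ gives (d)$\Rightarrow$(c).
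\end{proof}

The next corollary is proved in Section~\ref{sec:protocol}.

\begin{corollary}\label{cor:shadow}
Let $W_1,\dots,W_M$ be Hermitian with $\|W_i\|\le1$ and $r_\delta(W_i)\le r$, where $\delta=c\varepsilon^5/\log^3(2d)$. A simultaneous protocol without shared randomness estimates all $M$ values $\Tr(W_i\rho\otimes\sigma)$ to within $\varepsilon$, with overall success probability $2/3$, from $(1+r+\log M)\poly(\log d,1/\varepsilon)$ copies.
\end{corollary}

Several questions remain. We do not know whether $r_\delta(W)$ can be replaced by $\sqrt{r_\delta(W)}$ in the upper bound. Our protocol learns the whole operator $O_\sigma$, and for that stronger task a linear dependence on the exchange rank is necessary (Remark~\ref{rem:learn}). We have not optimized the polynomial in $\log d$ and $1/\varepsilon$, whose degree is large. Finally, we do not characterize the cost with single-copy measurements or under a promise on the inputs.

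\section{Lower bounds from an embedded inner product}\label{sec:lower}
Let $\omega=e^{2\pi i/3}$. For a unit vector $u\in\mathrm{span}\{\ket1,\dots,\ket n\}\subset\C^{n+1}$ and $j\in\{0,1,2\}$, write $\ket{u^{(j)}}=(\ket0+\omega^j\ket u)/\sqrt2$.

\begin{lemma}\label{lem:embed}
If $r_\delta(W)\ge n+2$, there are channels $\mathcal V_A,\mathcal V_B$ from $\C^{n+1}$ to $A$ and $B$ such that, for all such unit vectors $u,v$,
\begin{equation}\label{eq:embed}
\delta\braket uv=\frac49\sum_{j,l=0}^2\omega^{j-l}f\big(\mathcal V_A(u^{(j)}),\mathcal V_B(v^{(l)})\big).
\end{equation}
\end{lemma}
\begin{proof}
Take $\phi,\psi$ attaining $r_\delta(W)$. The operator $(I-\phi)X_{\phi,\psi}(I-\psi)$ differs from $X_{\phi,\psi}$ by an operator of rank at most two. So it has singular values $s_1,\dots,s_n>\delta$, with left singular vectors $e_i\perp\phi$ and right singular vectors $e_i'\perp\psi$. Define isometries into $A$ and $B\otimes\C^2$ by
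\begin{align*}
V_A\ket0&=\ket\phi,& V_A\ket i&=\ket{e_i},\\
V_B\ket0&=\ket\psi\ket0,& V_B\ket i&=\ket{e_i'}\Big(\tfrac{\delta}{s_i}\ket0+\sqrt{1-\delta^2/s_i^2}\,\ket1\Big).
\end{align*}
The channels apply these isometries and discard Bob's extra qubit. The operator $\widetilde W=(V_A\otimes V_B)^\dag(W\otimes I)(V_A\otimes V_B)$ satisfies $\bra{u,0}\widetilde W\ket{0,v}=\delta\braket uv$. Expand the expectation of $\widetilde W$ in $u^{(j)}\otimes v^{(l)}$ into sixteen terms. The only term with phase $\omega^{l-j}$ is $\frac14\omega^{l-j}\bra{u,0}\widetilde W\ket{0,v}$, and~\eqref{eq:embed} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=r_\delta(W)-2$. From $k'$ copies of $u$ one can prepare $k'$ copies of $(\ket0+e^{i\theta}\ket u)/\sqrt2$, with one common uniformly random $\theta$. This is the construction of~\cite[Section 5.3]{ALL}. One draws $t$ from the binomial distribution $B(k',1/2)$, and isometrically places $t$ copies of $u$ in a uniform superposition of positions among copies of $\ket0$. Phase gates then give the states $(e^{i\theta}u)^{(j)}$.

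Suppose that $k$ copies suffice to estimate $f$ to within $\varepsilon$. Given $O(k)$ copies of $u$ and $v$, Alice and Bob estimate the nine values in~\eqref{eq:embed}, taking medians of a constant number of runs. The random phases do not affect $|\braket uv|$. They therefore obtain $|\braket uv|$ to within $4\varepsilon/\delta$, and $|\braket uv|^2$ to within $8\varepsilon/\delta$. By~\cite{ALL}, estimating $|\braket uv|^2$ in large dimension $n$ to within a small error $\varepsilon'$ by LOCC takes $\Omega(\sqrt n/\varepsilon')$ copies. This proves the first claim.

For the second claim, note that $\Tr(W^\Gamma\rho\otimes\sigma)=f(\rho,\sigma^T)$. Replacing $V_B$ and Bob's phase gates by their complex conjugates, the same reduction estimates $|\braket u{\bar v}|$ to within $4c$. This distinguishes a Haar random pair $(u,\bar u)$ from two independent Haar random states.

Now use Chiribella's identity~\cite{Chiribella}, in the form given in~\cite[Section 5.1]{ALL}. The optimal measure-and-prepare channel on the symmetric subspace of $k'$ copies is a convex combination of channels. In it, the channel that outputs the maximally mixed state has weight at least $e^{-k'^2/n}$. Taking Choi states gives
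\[
\E_u u^{\otimes k'}\otimes\bar u^{\otimes k'}\ \ge\ e^{-k'^2/n}\,\E_{u,v}u^{\otimes k'}\otimes v^{\otimes k'}.
\]
The two cases are thus within trace distance $k'^2/n$, and $k=\Omega(\sqrt n)$.
\end{proof}

\section{Entropy of states near a product state}\label{sec:local}
In this section $W$ is Hermitian and $(\kappa,\delta)$-split, $\|W\|\le1$, and $\dim A,\dim B\le e^L$. Let $\sA=AA'$ and $\sB=BB'$, where $A'\cong A$ and $B'\cong B$. We call each copy of $\sA$ or $\sB$ a \emph{site}. Fix unit vectors $a\in\sA$ and $b\in\sB$, and let $\sigma=\Tr_{B'}b$. On a site, $P$ denotes the projector onto $a$ or $b$, and $Q=I-P$. A site is \emph{excited} if the measurement $\{P,Q\}$ gives $Q$.

\subsection{An estimator for the partition function}
For an integer $s\ge16\beta^2$, define a function $Z$ and an operator $\hZ$ on $B^{\otimes s}$ by
\[
Z(\sigma')=\Tr\Big(I+\frac\beta sO_{\sigma'}\Big)^s,\qquad
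\hZ=\Tr_A\Big[\Big(I+\frac\beta sW_{AB_1}\Big)\cdots\Big(I+\frac\beta sW_{AB_s}\Big)\Big].
\]
Here $A$ is an auxiliary copy of Alice's space. The operator $\hZ$ does not depend on $\sigma$, and it need not be Hermitian. For every state $\sigma'$,
\begin{equation}\label{eq:ZG}
\Tr(\hZ\sigma'^{\otimes s})=Z(\sigma'),\qquad G(\sigma')-\beta^2/s\le\log Z(\sigma')\le G(\sigma').
\end{equation}
To expand around $\sigma$, put $K=I+\beta O_\sigma/s\ge I/2$ and $\Delta_i=W_{AB_i}-O_\sigma$. The $i$-th factor in $\hZ$ is then $K+\beta\Delta_i/s$. Let $\hZ_F$ be the term that contains $\Delta_i$ exactly for $i\in F$, and let $\hZ^{(j)}=\sum_{|F|=j}\hZ_F$. Then $\hZ_\emptyset=Z(\sigma)I$, and $\hZ_F$ acts only on the sites in $F$. Since $\bra b\Delta_i\ket b=0$, we have
\begin{equation}\label{eq:centered}
P_i\hZ_FP_i=0\qquad\text{for }i\in F.
\end{equation}

\begin{lemma}\label{lem:Z}
Write $Z=Z(\sigma)$.
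\begin{enumerate}
\item[(a)] $\|\hZ_F\|\le(4\beta/s)^{|F|}Z$, and $|\Tr(\hZ_F\sigma'^{\otimes s})|\le(2\beta\|\sigma'-\sigma\|_1/s)^{|F|}Z$ for every state $\sigma'$.
\item[(b)] $\Tr[\sigma^{\otimes s}(\hZ-Z)^\dag(\hZ-Z)]\le32\beta^2Z^2/s$.
\item[(c)] If $\chi$ is a permutation invariant state on $B^{\otimes s}$ with one-site marginal $\sigma'$, then
$\Tr(\hZ^{(2)}\chi)\ge\Tr(\hZ^{(2)}\sigma'^{\otimes s})-16\beta^2Z/s$. Both traces are real.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:Z}. All errors are relative to $Z$, which can be exponentially smaller than $\|\hZ\|$. The use of a long chain of copies of $W$ was suggested by the chains of Kothari and Manohar in coding theory~\cite{KM}.

\subsection{A variational principle for dilute states}
\begin{definition}
A state $\Xi$ on $\sA^{\otimes t}\otimes\sB^{\otimes s}$ is \emph{$m$-dilute} if it satisfies two conditions. It is invariant under permutations of the $\sA$ sites and of the $\sB$ sites. For all $i,j$, any $i$ given $\sA$ sites and $j$ given $\sB$ sites are all excited with probability at most $2\,i!\,j!\,m^{-i-j}$.
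\end{definition}

We write $\Xi_{A^t}$ for the marginal on the $t$ copies of $A$, and $\Xi_{AB}$ or $\Xi_{\sA\sB}$ for a marginal on one site of each kind.

\begin{lemma}\label{lem:local}
Let $m,q,s,t$ be positive integers with $m\ge256\beta^2$, $s\ge m^2$ and $t\ge q+m$. Every $m$-dilute state $\Xi$ satisfies
\[
\frac{S(\Xi_{A^t})}t+\beta\Tr(W\Xi_{AB})\le G(\sigma)+\frac{\operatorname{Re}\Tr(\hZ\Xi)}{Z(\sigma)}-1
+O\Big(\frac{\beta\delta}m+\frac{\beta^3}{m^{3/2}}+\frac{\beta(1+\kappa)}{\sqrt q}+\frac{qL}t\Big).
\]
\end{lemma}

The important feature is that the error of order $1/m$, the density of excitations, carries the factor $\delta$. The proof combines a Bogoliubov expansion with the conditioning technique of~\cite{BRS,BHdF}.

\begin{proof}
\emph{Step 1: conditioning.} Let $D=\dim\sA$. Measure the $\sA$ sites one at a time with the uniform POVM $\{D\ket y\bra y\,dy\}$. The conditional state of a $\sB$ site is a martingale in the unit ball of the Frobenius norm. So for some $i<q$, the $(i+1)$-th increment has expected squared norm at most $1/q$.

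Let $u$ be the first $i$ outcomes, and let $\Xi_u$ be the conditional state of the other sites. Denote its one-site marginals by $\hat\tau_u$ on $\sA$ and $\hat\sigma_u$ on $\sB$, and their restrictions to $A$ and $B$ by $\tau_u$ and $\sigma_u$. Put $\Xi^\circ=\E_u\hat\tau_u\otimes\hat\sigma_u$. We claim that every Hermitian $Y$ on $\sA\sB$ satisfies
\begin{equation}\label{eq:frob}
|\Tr Y(\Xi_{\sA\sB}-\Xi^\circ)|\le2\|Y\|_2/\sqrt q .
\end{equation}
Let $y$ be the next outcome, and set $Y_y=\Tr_\sA[Y(((D+1)y-I)\otimes I)]$. The classical shadow $(D+1)y-I$ is unbiased, and its estimate of an observable $H$ has variance at most $3\|H\|_2^2$~\cite{HKP}. Expanding $Y$ in an orthonormal Hermitian basis on $\sB$ gives $\E\|Y_y\|_2^2\le4\|Y\|_2^2$. Unbiasedness gives $\Tr Y(\Xi_{\sA\sB}-\Xi^\circ)=\E\Tr Y_y(\hat\sigma_{u,y}-\hat\sigma_u)$. Now~\eqref{eq:frob} follows from the Cauchy--Schwarz inequality.

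Let $n_u^A=\Tr Q\hat\tau_u$ and $n_u^B=\Tr Q\hat\sigma_u$. Each is the conditional mean of the excited fraction among $m$ unmeasured sites of one kind. Jensen's inequality and diluteness give
\begin{equation}\label{eq:nu}
\E(n_u^A)^2\le6/m^2,\qquad\E(n_u^B)^2\le6/m^2.
\end{equation}
Hence, in both $\Xi_{\sA\sB}$ and $\Xi^\circ$, a given site is excited with probability at most $2/m$, and both sites are excited with probability at most $6/m^2$.

\medskip\emph{Step 2: the energy.} We show that
\begin{equation}\label{eq:energy}
\Tr(W\Xi_{AB})-\E_uf(\tau_u,\sigma_u)=\Tr W(\Xi_{\sA\sB}-\Xi^\circ)
=O\Big(\frac\delta m+\frac1{m^{3/2}}+\frac{1+\kappa}{\sqrt q}\Big).
\end{equation}
Regard $W$ as an operator on $\sA\sB$. The two states have the same one-site marginals, so we may replace $W$ by
\[
W^\circ=W-I\otimes\bra aW\ket a-\bra bW\ket b\otimes I+\bra{a,b}W\ket{a,b}I .
\]
This operator has norm at most $4$, and $\bra aW^\circ\ket a=\bra bW^\circ\ket b=0$. Insert $I=P+Q$ on both sites and on both sides. Up to adjoints, the nonzero blocks are of three kinds.
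\begin{itemize}
\item Blocks with three or four factors $Q$. By Cauchy--Schwarz, each has expectation at most $4\sqrt{(6/m^2)(2/m)}$ in absolute value, in either state.
\item The block $(Q\otimes Q)W(P\otimes P)$. It has rank at most one, so its Frobenius norm is at most one. By~\eqref{eq:frob}, it and its adjoint contribute $O(1/\sqrt q)$.
\item The block $(Q\otimes P)W(P\otimes Q)$. It sends $a\otimes v$ to $(QX_{a,b}Qv)\otimes b$. Write $X_{a,b}=X'+X''$ using the splitting. By~\eqref{eq:frob}, the part from $X'$ and its adjoint contribute $O(\kappa/\sqrt q)$. The part from $X''$ has norm at most $\delta$ and a factor $Q$ on each side. Its expectation in either state is therefore at most $2\delta/m$ in absolute value.
\end{itemize}
This proves~\eqref{eq:energy}.

\medskip\emph{Step 3: the partition function.} Write $Z=Z(\sigma)$. We show that
\begin{equation}\label{eq:free}
\E_uG(\sigma_u)\le G(\sigma)+\operatorname{Re}\Tr(\hZ\Xi)/Z-1+O(\beta^3m^{-3/2}).
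\end{equation}
Let $P_F$ and $Q_F$ denote products over the sites in $F$. By~\eqref{eq:centered},
\[
\hZ_F=\sum_{F'\subseteq F}Q_{F'}P_{F\setminus F'}\,\hZ_F\,Q_{F\setminus F'}.
\]
For $|F|=j$, Cauchy--Schwarz and diluteness give $|\Tr(\hZ_F\Xi)|\le2^j\cdot2\sqrt{j!}\,m^{-j/2}\|\hZ_F\|$. There are at most $s^j/j!$ such sets, so Lemma~\ref{lem:Z}(a) gives $|\Tr(\hZ^{(j)}\Xi)|\le2(8\beta/\sqrt m)^jZ$. The terms with $j\ge3$ thus sum to $O(\beta^3m^{-3/2})Z$.

Put $z_j(\sigma')=\Tr(\hZ^{(j)}\sigma'^{\otimes s})/Z$. The operator $\hZ^{(1)}$ is a sum of Hermitian one-site terms. Applying Lemma~\ref{lem:Z}(c) to each $\Xi_u$ and using $s\ge m^2$, we get
\begin{equation}\label{eq:Zlower}
\operatorname{Re}\Tr(\hZ\Xi)/Z-1\ge\E_u[z_1(\sigma_u)+z_2(\sigma_u)]-O(\beta^3m^{-3/2}).
\end{equation}
Next let $\sigma'$ be any state, and let $\ell=\beta\|\sigma'-\sigma\|_1$. Lemma~\ref{lem:Z}(a) gives $|z_j(\sigma')|\le(2\ell)^j/j!$. We claim that
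\begin{equation}\label{eq:taylor}
G(\sigma')\le G(\sigma)+z_1(\sigma')+z_2(\sigma')+O(\ell^3+\beta^2/s).
\end{equation}
For $\ell\le1$, this follows from~\eqref{eq:ZG} and $\log(Z(\sigma')/Z)\le\sum_{j\ge1}z_j(\sigma')$. For $\ell>1$, it follows from $G(\sigma')-G(\sigma)\le\ell$ and $|z_1|+|z_2|\le4\ell^2$.

Finally $\|\sigma_u-\sigma\|_1\le2\sqrt{n_u^B}$, so~\eqref{eq:nu} gives $\E\|\sigma_u-\sigma\|_1^3=O(m^{-3/2})$. Averaging~\eqref{eq:taylor} over $\sigma'=\sigma_u$ and using~\eqref{eq:Zlower} proves~\eqref{eq:free}.

\medskip\emph{Step 4: the entropy.} The measured sites have total dimension at most $e^{2qL}$. Discarding them changes the entropy by $O(qL)$. By data processing, the mutual information between $u$ and the other sites is also $O(qL)$. Subadditivity then gives $S(\Xi_{A^t})\le t\E_uS(\tau_u)+O(qL)$. By~\eqref{eq:gibbs}, $S(\tau_u)+\beta f(\tau_u,\sigma_u)\le G(\sigma_u)$ for every $u$. Together with~\eqref{eq:energy} and~\eqref{eq:free}, this proves the lemma.
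\end{proof}

\section{Counting Gibbs states}\label{sec:cover}
\subsection{A cloning channel for an arbitrary family}
We use the universal recovery theorem of Junge, Renner, Sutter, Wilde and Winter~\cite{JRSWW}. For every finite-dimensional state $\Omega_{ECN}$, there is a channel $\mathcal R$ from $C$ to $CN$ such that $\mathcal R(\Omega_C)=\Omega_{CN}$, and the squared fidelity between $(\mathrm{id}_E\otimes\mathcal R)(\Omega_{EC})$ and $\Omega_{ECN}$ is at least $e^{-\mathrm I(E:N|C)}$.

Let $(\rho_x,\sigma_x)_{x\in\cX}$ be a finite family of pairs of states, with purifications $a_x\in\sA$ and $b_x\in\sB$. Let $x$ be uniform in $\cX$, let $U$ be a Haar random unitary on $A'$, and put $a_{x,U}=(I\otimes U)a_x$. Fix an integer $s'\ge1$. For $t<t'$, consider the state
\[
\E_{x,U}\ (a_{x,U}\otimes b_x)_E\otimes(a_{x,U}^{\otimes t}\otimes b_x^{\otimes s'})_C\otimes(a_{x,U}^{\otimes(t'-t)})_N,
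\]
and let $\iota(t,t')=\mathrm I(E:N|C)\ge0$. For any increasing sequence $(t_j)$, the chain rule gives
\begin{equation}\label{eq:chain}
\sum_j\iota(t_j,t_{j+1})\le2\log\dim E\le8L .
\end{equation}

\begin{lemma}\label{lem:clone}
There are states $\Xi_x$ on $\sA^{\otimes t'}\otimes\sB^{\otimes s'}$, invariant under permutations of each kind of site, with the following properties.
\begin{enumerate}
\item[(a)] On average over $x$, a given site of $\Xi_x$ is excited relative to $a_x$ or $b_x$ with probability at most $2\iota(t,t')$.
\item[(b)] The marginal of $\E_x\Xi_x$ on $A^{\otimes t'}\otimes B^{\otimes s'}$ is $\E_x\rho_x^{\otimes t'}\otimes\sigma_x^{\otimes s'}$.
\item[(c)] There is a channel $\Phi$, independent of $x$, such that $(\Xi_x)_{A^{t'}}=\Phi(\rho_x^{\otimes t}\otimes b_x^{\otimes s'})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal R_0$ be the recovery channel of the state above. Apply a SWAP test to one site of $CN$ and the site of the same kind in $E$. The true state passes with certainty, so the recovered state passes with probability at least $1-\iota(t,t')$. Hence, on average over $x$ and $U$, each site of $\mathcal R_0(a_{x,U}^{\otimes t}\otimes b_x^{\otimes s'})$ has overlap at least $1-2\iota(t,t')$ with $a_{x,U}$ or $b_x$.

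Define a channel $\mathcal R$ as follows. Apply one Haar random $U$ to every input copy of $A'$, apply $\mathcal R_0$, and apply $U^\dag$ to every output copy of $A'$. Then permute the sites of each kind at random. Set $\Xi_x=\mathcal R(a_x^{\otimes t}\otimes b_x^{\otimes s'})$. Property (a) follows from the previous paragraph.

The final $U^\dag$ does not affect the unprimed systems. So before the permutation, their marginal is that of
\[
\mathcal R_0\big(\E_Ua_{x,U}^{\otimes t}\otimes b_x^{\otimes s'}\big).
\]
Averaging over $x$ and using $\mathcal R_0(\Omega_C)=\Omega_{CN}$ gives (b). For (c), we use the random purification channel of Tang, Wright and Zhandry~\cite{TWZ} (see also~\cite{GML}). It maps $\rho^{\otimes t}$ to the average of $t$ copies of a Haar random purification of $\rho$, for every $\rho$. In particular it maps $\rho_x^{\otimes t}$ to $\E_Ua_{x,U}^{\otimes t}$.
\end{proof}

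We also need a version of the quantum blowing-up lemma~\cite{OW}, proved in Appendix~\ref{app:blow}.

\begin{lemma}\label{lem:blow}
Let $V$ be a projector on $A^{\otimes t}$ and let $p,\zeta\in(0,1/2]$. There is a projector $V^+$ with
\[
\log\rank V^+\le\log\rank V+O\big(\sqrt t\,(L+\log t)\log(1/(p\zeta))\big)
\]
such that every state $\rho$ with $\Tr(V\rho^{\otimes t})\ge p$ satisfies $\Tr(V^+\rho^{\otimes t})\ge1-\zeta$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:cover}}
\paragraph{Parameters.} Let $C_1$ be a large absolute constant, and let $C_2$ be large depending only on $C_1$. Set
\begin{gather*}
\gamma=\frac{\alpha^2}{100},\qquad
m=\Big\lceil\frac{C_1\beta^6L^4}{\gamma^4}\Big\rceil,\qquad
J=\Big\lceil\frac{512mL^2}\gamma\Big\rceil,\qquad
\theta=\frac\gamma{C_1\beta J},\\
s=\lceil\theta^{-2}\rceil,\qquad q=\lceil(1+\kappa)^2\theta^{-2}\rceil,\qquad
w=\frac\gamma{22JL},\qquad\zeta=\Big(\frac w{22}\Big)^2,\qquad\mu=\frac{JL}\gamma,\\
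h=\lceil(1+\kappa^2)(\beta L/\alpha)^{C_2}\rceil,\qquad t_j=jh,\qquad T=Jh,\qquad g=\gamma h/10 .
\end{gather*}
Every parameter in the first two lines, and its inverse, is bounded by a polynomial in $\beta L/\alpha\ge2$, apart from the factor $(1+\kappa)^2$ in $q$. So for large $C_2$ we have $h\ge2(q+s+m)$, $h\ge qL/\theta$ and $4\beta^2T/g^2\le\zeta$. We may also assume that $g$ exceeds each of
\[
2(s+m)L,\qquad\log(1/\zeta),\qquad\mu\log(16/w),\qquad\log\big((L/\theta+1)(2/\theta+1)\big),
\]
as well as the error term of Lemma~\ref{lem:blow} for $t\le T$ and $p=w/16$.

Suppose that there are $\lceil e^{6\gamma T}\rceil$ Gibbs states $\rho_x=\rho(\sigma_x)$ at pairwise distance at least $\alpha$. We derive a contradiction, which proves the theorem.

\paragraph{Step 1: a homogeneous subfamily.} By pigeonholing, there are numbers $S_0\ge0$ and $f_0$, and a set $\cX_0$ of at least $e^{5\gamma T}$ labels, on which
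\[
|S(\rho_x)-S_0|\le\theta,\qquad|f(\rho_x,\sigma_x)-f_0|\le\theta .
\]
By~\eqref{eq:gibbs}, also $|G(\sigma_x)-S_0-\beta f_0|\le2\beta\theta$.

For nonempty $\cX\subseteq\cX_0$ and $0\le j\le J$, let $D_j(\cX)$ be the least value of $\log\rank V$ over projectors $V$ with $\Tr(V\rho_x^{\otimes t_j})\ge1-\zeta$ for all $x\in\cX$. Fix a nonempty $\cX$ that minimizes
\[
\sum_{j=1}^JD_j(\cX)-\mu\log|\cX|,
\]
and write $D_j=D_j(\cX)$. Comparing with $\cX_0$ gives $\mu\log(|\cX_0|/|\cX|)\le JTL$, so $|\cX|\ge e^{4\gamma T}$. Each $D_j(\cdot)$ is monotone under inclusion, so minimality also gives
\begin{equation}\label{eq:flat}
D_j\le D_j(\cX')+g\qquad\text{whenever }\cX'\subseteq\cX\text{ and }|\cX'|\ge w|\cX|/16 .
\end{equation}

We will use the following approximation. The spectrum of $-\log\rho_x$ lies in an interval of length $2\beta$, and $T\theta\le g/2$. By Chebyshev's inequality, the eigenvalues of $\rho_x^{\otimes t_j}$ above $e^{-t_jS_0+g}$ have total weight at most $4\beta^2T/g^2\le\zeta$. Remove them, and then compress by a projector $V_j$ attaining $D_j$. By the gentle measurement lemma, the resulting operator $\tilde\rho_{x,j}$ satisfies
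\begin{equation}\label{eq:smooth}
0\le\tilde\rho_{x,j}\le e^{-t_jS_0+g}V_j,\qquad\|\tilde\rho_{x,j}-\rho_x^{\otimes t_j}\|_1\le3\sqrt\zeta .
\end{equation}

\paragraph{Step 2: choosing the number of copies.} Distinct states $\rho_x$ have root fidelity at most $\sqrt{1-\alpha^2/4}\le e^{-\alpha^2/8}$. By the Barnum--Knill bound~\cite{BK}, some POVM $\{M_x\}$ identifies $x\in\cX$ from $\rho_x^{\otimes T}$ with average error at most $|\cX|e^{-\alpha^2T/8}\le0.1$. So~\eqref{eq:smooth} gives
\[
|\cX|/2\le\sum_x\Tr(M_x\tilde\rho_{x,J})\le e^{D_J-TS_0+g},
\]
and therefore $D_J\ge T(S_0+2\gamma)$.

We have $D_0=0$, and $D_{j+1}-D_j\le hL$ by tensoring $V_j$ with the identity. Hence at least $\gamma J/L$ indices $j$ satisfy
\begin{equation}\label{eq:growth}
D_{j+1}-D_j\ge h(S_0+\gamma)=hS_0+10g .
\end{equation}
Apply~\eqref{eq:chain} to the family $\cX$, with $s'=s+m$. One of these indices has $\iota(t_j,t_{j+1})\le8L^2/(\gamma J)\le1/(64m)$. Fix it, and put $t=t_j$ and $t'=t_{j+1}$. Let $\Xi_x$ be the states of Lemma~\ref{lem:clone}, and let $\xi_x=(\Xi_x)_{A^{t'}}$. We will contradict~\eqref{eq:growth}.

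\paragraph{Step 3: the clones have a part of low entropy.} Reserve the last $m$ sites of each kind. On the other sites consider the operators
\[
Y_1=\frac1s\sum_{i=1}^sW_{A_iB_i}-f_0I,\qquad Y_2=e^{-S_0-\beta f_0}\hZ-I .
\]
They do not depend on $x$. In each state $\rho_x^{\otimes t'}\otimes\sigma_x^{\otimes s'}$, the expectation of $Y_1^\dag Y_1$ is at most $2\theta^2$. That of $Y_2^\dag Y_2$ is $O(\beta^2\theta^2)$, by Lemma~\ref{lem:Z}(b) and~\eqref{eq:ZG}. By Lemma~\ref{lem:clone}(b), the same bounds hold in $\E_x\Xi_x$.

Apply Markov's inequality, with a factor $8$, to these two expectations and to the two excitation probabilities in Lemma~\ref{lem:clone}(a). At least half of the labels $x\in\cX$ are then \emph{good} in the following sense. Each site of $\Xi_x$ is excited with probability at most $1/(4m)$, and
\begin{equation}\label{eq:moments}
\Tr(Y_1^\dag Y_1\Xi_x)=O(\theta^2),\qquad\Tr(Y_2^\dag Y_2\Xi_x)=O(\beta^2\theta^2).
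\end{equation}

Fix a good $x$. Condition on the event that none of the $2m$ reserved sites is excited, which has probability at least $1/2$. Let $\Xi'$ be the resulting state of the other sites. It is at most twice the corresponding marginal of $\Xi_x$, so it also satisfies~\eqref{eq:moments}.

The state $\Xi'$ is $m$-dilute. Indeed, consider the event that $i$ given unreserved $\sA$ sites and $j'$ given unreserved $\sB$ sites are excited, and no reserved site is. By permutation invariance, in $\Xi_x$ this is one of $\binom{m+i}i\binom{m+j'}{j'}$ disjoint and equally likely events. Its probability is therefore at most $i!\,j'!\,m^{-i-j'}$.

By~\eqref{eq:moments} and Cauchy--Schwarz, $\Tr(W\Xi'_{AB})=f_0+O(\theta)$ and $\Tr(\hZ\Xi')/Z(\sigma_x)=1+O(\beta\theta)$. Let $H$ be the entropy of $\Xi'_{A^{t'-m}}$. Lemma~\ref{lem:local}, with $a=a_x$ and $b=b_x$, gives
\[
\frac H{t'-m}\le S_0+O\Big(\beta\theta+\frac{\beta\delta}m+\frac{\beta^3}{m^{3/2}}\Big)
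\le S_0+O\big(C_1^{-1/2}+c_0\big)\frac\gamma J .
\]
The last step uses $\gamma/J=\Theta(\gamma^2/(mL^2))$ and the hypothesis on $\delta$. For large $C_1$ and small $c_0$, we conclude that $H\le t'S_0+g$.

The eigenvalues of $\Xi'_{A^{t'-m}}$ that are at least $e^{-H-g}$ number at most $e^{H+g}$. By Markov's inequality, their total weight is at least $g/(H+g)\ge g/(TL+g)\ge2w$. Tensor their spectral projector with the identity on the reserved copies of $A$. For each good $x$, this gives a projector $\Pi_x$ on $A^{\otimes t'}$ with
\begin{equation}\label{eq:Pi}
\log\rank\Pi_x\le t'S_0+3g,\qquad\Tr(\Pi_x\xi_x)\ge w .
\end{equation}

\paragraph{Step 4: a common subspace.} Let $\tilde\xi_x=\Phi(\tilde\rho_{x,j}\otimes b_x^{\otimes s'})$. By Lemma~\ref{lem:clone}(c) and~\eqref{eq:smooth}, we have $\|\tilde\xi_x-\xi_x\|_1\le3\sqrt\zeta$, and
\[
\tilde\xi_x\le\Lambda:=e^{-tS_0+g}\,\Phi(V_j\otimes I),\qquad\log\Tr\Lambda\le D_j-tS_0+2g .
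\]
The operator $\Lambda$ does not depend on $x$. Let $V$ project onto its eigenvalues above $\lambda=\zeta e^{-t'S_0-3g}$. Then $\log\rank V\le D_j+hS_0+6g$. For good $x$, the inequality $\Pi_x\le2V\Pi_xV+2(I-V)\Pi_x(I-V)$ gives
\[
\Tr(\Pi_x\tilde\xi_x)\le2\Tr(V\tilde\xi_x)+2\lambda\rank\Pi_x\le2\Tr(V\tilde\xi_x)+2\zeta .
\]
With~\eqref{eq:Pi}, this yields $\Tr(V\xi_x)\ge(w-11\sqrt\zeta)/2=w/4$.

We now pass from clones back to true copies. By Lemma~\ref{lem:clone}(b),
\[
\E_x\Tr(V\rho_x^{\otimes t'})=\E_x\Tr(V\xi_x)\ge w/8 .
\]
So the set $\cX'$ of labels with $\Tr(V\rho_x^{\otimes t'})\ge w/16$ has size at least $w|\cX|/16$. Lemma~\ref{lem:blow} gives $D_{j+1}(\cX')\le D_j+hS_0+7g$. Then~\eqref{eq:flat} gives $D_{j+1}\le D_j+hS_0+8g$, which contradicts~\eqref{eq:growth}. \qed

\section{Estimation with simultaneous messages}\label{sec:protocol}
To handle differences of two states, give Bob an extra qubit, and let $W_\pm=W\otimes(\ket0\bra0-\ket1\bra1)$.

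\begin{lemma}\label{lem:split}
$W_\pm$ is $(\sqrt{r_\delta(W)},\delta)$-split.
\end{lemma}
\begin{proof}
Since $\|X_{\phi,\psi}\|\le1$, the singular value decomposition writes each $X_{\phi,\psi}$ as $X'+X''$ with $\|X'\|_2^2\le r_\delta(W)$ and $\|X''\|\le\delta$.

Now add ancillas. Write unit vectors as $a=\sum_i\sqrt{p_i}\ket{\phi_i}\ket i$ and $b=\sum_j\sqrt{p_j'}\ket{\psi_j}\ket j$, where $\phi_i,\psi_j$ are unit vectors and $p,p'$ are probability vectors. Here $\ket j$ runs over the computational basis of Bob's extra qubit and ancilla. The $(i,j)$ block of the exchange operator at $(a,b)$ is $\pm\sqrt{p_ip_j'}\,X_{\phi_i,\psi_j}$. Split each block as above. The first parts have total squared Frobenius norm at most $r_\delta(W)$. The squared operator norm of a block matrix is at most the sum of those of its blocks, so the second parts form an operator of norm at most $\delta$.
\end{proof}

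\begin{lemma}\label{lem:list}
Let $\delta=c\varepsilon^5/\log^3(2d)$ for a small enough absolute constant $c$. There are states $\tau_1,\dots,\tau_N$ on $A$, with $\log N\le(1+r_\delta(W))\poly(\log d,1/\varepsilon)$, such that for all states $\sigma,\sigma'$,
\[
\|O_\sigma-O_{\sigma'}\|\le\max_i|f(\tau_i,\sigma)-f(\tau_i,\sigma')|+\varepsilon/8 .
\]
\end{lemma}
\begin{proof}
Take $L=\log(2d)$, $\beta=32L/\varepsilon$ and $\alpha=\varepsilon/32$. Let $\{\tau_i\}$ be a maximal $\alpha$-separated set of Gibbs states of $W_\pm$. Theorem~\ref{thm:cover} and Lemma~\ref{lem:split} bound its size.

Under $W_\pm$, the state $\frac12(\sigma\otimes\ket0\bra0+\sigma'\otimes\ket1\bra1)$ induces the operator $O=(O_\sigma-O_{\sigma'})/2$ on $A$. By~\eqref{eq:gibbs}, its Gibbs state $\rho$ has $\Tr(O\rho)\ge\lambda_{\max}(O)-L/\beta$. Some $\tau_i$ is within $\alpha$ of $\rho$, so $\Tr(O\tau_i)\ge\lambda_{\max}(O)-\varepsilon/16$. Exchanging $\sigma$ and $\sigma'$ handles the smallest eigenvalue.
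\end{proof}

The last ingredient is shadow tomography~\cite{Aaronson}. Chen, O'Donnell, Pelecanos and Wright~\cite{COPW} showed that $N$ known observables of norm at most one on $\C^d$ can all be estimated to within $\varepsilon$ from $O(\log(2N)\sqrt{\log d}/\varepsilon^3)$ copies. Taking medians, we may assume that the success probability is at least $9/10$.

\begin{proof}[Proof of the main result and of Corollary~\ref{cor:shadow}]
Bob estimates the values $f(\tau_i,\sigma)$ to within $\varepsilon/8$ by shadow tomography. He sends the referee a description of any state $\sigma'$ that matches all his estimates to within $\varepsilon/4$. If the estimates are correct, then such a state exists, and Lemma~\ref{lem:list} gives $\|O_\sigma-O_{\sigma'}\|\le\varepsilon/2$.

Exchanging the two parties replaces each exchange operator by its adjoint, so it does not change $r_\delta(W)$. Alice can therefore send, in the same way, a state $\rho'$ with $|f(\rho',\tau)-f(\rho,\tau)|\le\varepsilon/2$ for all states $\tau$. The referee outputs $f(\rho',\sigma')$. With probability at least $4/5$,
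\[
|f(\rho',\sigma')-f(\rho,\sigma)|\le|f(\rho',\sigma')-f(\rho',\sigma)|+|f(\rho',\sigma)-f(\rho,\sigma)|\le\varepsilon .
\]
This proves the upper bound, and the lower bound is Theorem~\ref{thm:lower}. For $M$ observables, each party runs shadow tomography on the union of the $M$ lists, which adds $\log M$ to $\log N$.
\end{proof}

\begin{remark}\label{rem:learn}
Learning $O_\sigma$ to within $\varepsilon$ in operator norm requires $\Omega(r_\delta(W))$ copies whenever $\delta\ge80\varepsilon$ and $r_\delta(W)\ge5$. Indeed, let $n=r_\delta(W)-2$, and suppose that $k$ copies suffice. By Lemma~\ref{lem:embed}, $k'=O(k)$ copies of $v$ let Bob estimate $|\braket uv|$ to within $0.05$ for all $u$ at once, with probability at least $2/3$. Choosing the best $u$ then gives average squared overlap above $1/2$ with $v$. For Haar random $v$, the optimal average squared overlap is $(k'+1)/(k'+n)$ (see~\cite[Section 2.1]{ALL}). Hence $k'\ge n-2$.
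\end{remark}

\begin{thebibliography}{JRSWW18}
\bibitem[Aar18]{Aaronson} S. Aaronson. Shadow tomography of quantum states. STOC 2018.
\bibitem[ALL22]{ALL} A. Anshu, Z. Landau and Y. Liu. Distributed quantum inner product estimation. STOC 2022.
\bibitem[AS24]{AS} S. Arunachalam and L. Schatzki. Distributed inner product estimation with limited quantum communication. arXiv:2410.12684.
\bibitem[BRS11]{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
\bibitem[BK02]{BK} H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. J. Math. Phys. 43, 2002.
\bibitem[BH13]{BHdF} F. Brand\~ao and A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC 2013.
\bibitem[BH15]{BHnets} F. Brand\~ao and A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.
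\bibitem[COPW26]{COPW} S. Chen, R. O'Donnell, A. Pelecanos and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
\bibitem[Chi11]{Chiribella} G. Chiribella. On quantum estimation, quantum cloning and finite quantum de Finetti theorems. Proceedings of TQC 2010, Springer, 2011.
\bibitem[Elb+20]{Elben} A. Elben et al. Cross-platform verification of intermediate scale quantum devices. Phys. Rev. Lett. 124, 2020.
\bibitem[GML25]{GML} F. Girardi, F. A. Mele and L. Lami. Random purification channel made simple. arXiv preprint, 2025.
\bibitem[HKP20]{HKP} H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics 16, 2020.
\bibitem[JWX26]{JWX} F. G. Jeronimo, P. Wu and H. Xu. A quantum de Finetti theorem for full LOCC. arXiv:2612.22902.
\bibitem[JRSWW18]{JRSWW} M. Junge, R. Renner, D. Sutter, M. Wilde and A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. Ann. Henri Poincar\'e 19, 2018.
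\bibitem[KM24]{KM} P. Kothari and P. Manohar. An exponential lower bound for linear 3-query locally correctable codes. STOC 2024.
\bibitem[OW09]{OW} T. Osborne and A. Winter. A quantum generalisation of Talagrand's inequality. Online research note, 2009.
\bibitem[Pow26]{Unent} On the power of unentanglement with LOCC measurements. arXiv:2612.27178.
\bibitem[TWZ25]{TWZ} E. Tang, J. Wright and M. Zhandry. Conjugate queries can help. arXiv preprint, 2025.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:Z}}\label{app:Z}
\paragraph{Part (a).} Let $H_i$ act on $AB_i$ for $i=1,\dots,j$, where the systems $B_i$ are distinct. Let $n_1,\dots,n_j\ge0$ have sum $n$. We first show that
\begin{equation}\label{eq:holder}
\big\|\Tr_A[K^{n_1}H_1K^{n_2}H_2\cdots K^{n_j}H_j]\big\|\le\Tr(K^n)\prod_i\|H_i\| .
\end{equation}
Allow complex exponents, and let $M(n_1,\dots,n_j)$ be the supremum of the left side over their imaginary parts. Since $K>0$, Hadamard's three lines theorem shows that $M$ is log-convex. So it suffices to bound $M$ when one $n_i$ equals $n$ and the others vanish.

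The factors act on distinct $B$ systems, so they can be permuted cyclically under $\Tr_A$. The expression then takes the form $\Tr_A[K^nY]$, where $Y$ is a product of unitaries and the $H_i$. Its norm is at most $\Tr(K^n)\|Y\|$. This proves~\eqref{eq:holder}.

For $|F|=j\ge1$, the operator $\hZ_F$ is $(\beta/s)^j$ times an expression of this form, with $n=s-j$ and $H_i=\Delta_i$. We have $\|\Delta_i\|\le2$, and $\Tr K^{s-j}\le2^jZ$ because $K\ge I/2$. This gives the first bound. Taking the expectation in $\sigma'^{\otimes s}$ replaces each $\Delta_i$ by $O_{\sigma'}-O_\sigma$, whose norm is at most $\|\sigma'-\sigma\|_1$. The second bound follows from~\eqref{eq:holder} with trivial $B_i$.

\paragraph{Part (b).} By~\eqref{eq:centered}, the vector $\hZ_F\ket b^{\otimes s}$ is excited exactly on the sites in $F$. These vectors are therefore orthogonal, and
\[
\big\|(\hZ-Z)\ket b^{\otimes s}\big\|^2\le Z^2\big((1+16\beta^2/s^2)^s-1\big)\le32\beta^2Z^2/s .
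\]

\paragraph{Part (c).} Let $K=\sum_k\lambda_k\ket k\bra k$, and let $\Delta_{kl}=\bra k(W-O_\sigma)\ket l$, an operator on $B$. Then $\Delta_{lk}=\Delta_{kl}^\dag$ and $\sum_l\Delta_{kl}\Delta_{lk}\le4I$. For $|F|=2$ there are $n,n'\ge0$ with $n+n'=s-2$ such that
\[
\hZ_F=\frac{\beta^2}{s^2}\sum_{k,l}\lambda_k^n\lambda_l^{n'}\,\Delta_{kl}\otimes\Delta_{lk}.
\]
Put $c_{kl}=\Tr[\chi(\Delta_{kl}\otimes\Delta_{lk})]-|\Tr(\sigma'\Delta_{kl})|^2$. By permutation invariance, $c_{kl}=c_{lk}$ is real and does not depend on $F$.

Let $\bar\Delta$ be the average of $\Delta_{kl}$ over the $s$ sites. Expanding the inequality $\Tr(\chi\bar\Delta\bar\Delta^\dag)\ge|\Tr(\chi\bar\Delta)|^2$ gives
\[
c_{kl}\ge-\frac{\Tr(\sigma'\Delta_{kl}\Delta_{lk})}{s-1}.
\]
Since $c_{kl}=c_{lk}$, we may apply this bound to each pair with the index of the larger eigenvalue first. Hence
\[
\sum_{k,l}\lambda_k^n\lambda_l^{n'}c_{kl}
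\ge-\frac2{s-1}\sum_{k,l}\lambda_k^{s-2}\Tr(\sigma'\Delta_{kl}\Delta_{lk})
\ge-\frac{8\Tr K^{s-2}}{s-1}\ge-\frac{32Z}{s-1}.
\]
Multiplying by $\beta^2/s^2$ and summing over the $\binom s2$ sets $F$ proves (c). \qed

\section{Proof of Lemma~\ref{lem:blow}}\label{app:blow}
A rescaled Chebyshev polynomial gives a polynomial $R$ of degree $\ell=O(\sqrt t\log(1/(p\zeta)))$ with $R(0)=1$ and $|R|\le\sqrt{p\zeta}$ on $[1,t]$. Let $V^+$ project onto the span of all vectors $Yv$, where $v$ is in the range of $V$ and $Y$ acts on at most $\ell$ copies of $A$. Then $\rank V^+\le(te^{2L})^\ell\rank V$, as required.

Suppose that $p_0=\Tr(V\rho^{\otimes t})\ge p$. Let $a$ purify $\rho$, and let $N=\sum_i(I-a)_i$ count the excited sites. The spectrum of $N$ lies in $\{0,\dots,t\}$, and its kernel is spanned by $\ket a^{\otimes t}$. Therefore
\[
\big\|p_0^{-1}R(N)(V\otimes I)\ket a^{\otimes t}-\ket a^{\otimes t}\big\|\le\sqrt{p\zeta/p_0}\le\sqrt\zeta .
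\]
The operator $R(N)$ is a sum of terms that each act on at most $\ell$ sites. So the first vector lies in the range of $V^+\otimes I$, and $\Tr(V^+\rho^{\otimes t})\ge1-\zeta$. \qed

\end{document}
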